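# Diffusivity Estimation for SPDEs from Point Observations: General Geometry and the Cost of Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusivity of a parabolic stochastic partial differential equation of order $D$ in dimension $d$ is estimated from $M$ sensors, recorded continuously on a fixed time interval. The noise is white in time. Its spatial covariance is unknown, but comparable to a power of the Laplacian for which point values exist. For the linear equation on a uniform periodic grid, the minimax rate is determined. It equals the spectral rate $M^{-1/2-D/(2d)}$ if $d<D$ and is strictly slower otherwise. For the planar heat equation it is $\ln\ln(M)/M$.

On any smooth bounded domain, any points with fill distance of order $M^{-1/d}$ are shown to give the spectral rate up to a power of $\ln M$. If the noise is known and diagonal, there is no loss at all: in the linear equation, any $M$ linearly independent sensors carry at least as much Fisher information as the first $M$ Fourier modes. The upper bounds on the rate persist under an unknown nonlinearity with sufficient excess regularity.

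## 1 Introduction

The diffusivity $\theta$ of a stochastic partial differential equation (SPDE)

$$\mathrm dX_t=\theta AX_t\,\mathrm dt+F(X)(t)\,\mathrm dt+B_t\,\mathrm dW_t,\qquad A=-(-\Delta)^{D/2},\tag{1.1}$$

can be learned from one trajectory in finite time. If the first $M$ Fourier modes of the linear equation are observed, the optimal rate is $M^{-(1+\beta)/2}$, where $\beta=D/d$. We call it the *spectral rate*.

Measurements usually consist of values at $M$ points rather than Fourier modes. Each mode reconstructed from such data is mixed with infinitely many unresolved modes. The size of this aliasing depends on the spatial covariance of the noise, which is rarely known. We ask how much of the spectral rate survives.

### Context and Literature

The spectral approach was developed in [HR95] and extended to nonlinear equations in [CGH11, PS20]. Its discretization is the subject of Chapter 4 of Pasemann's thesis [Pas21], for $B=\sigma(-A)^{-\gamma}$ with $\gamma>1/2+1/(2\beta)$. On general domains, Theorem 4.3 there yields at most half the exponent of the spectral rate. On uniform periodic grids, Theorem 4.7 yields exponents that approach the full one as $\gamma\to\infty$. Whether the latter rates hold in general geometry is left open [Pas21, Chapter 7].

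Estimators based on power variations, such as those of [BT20, HT21, TKU23], use point values together with a parametric form of the noise covariance. The augmented likelihood estimator of the local approach [AR21, ACP23, ATW24] works on general domains, but it needs local averages of both $X$ and $AX$. Estimation of the noise covariance itself is studied in [PSc25], and information bounds under measurement error are derived in [PR25]. We are not aware of an earlier minimax result for the diffusivity from point values with unknown noise covariance.

Several of our tools come from earlier work.

- Time-shifted instrumental variables are used against measurement error in [PR24].
- Trading temporal for spatial resolution is the idea of dynamical sampling [ADK13].
- Entire functions with prescribed zeros are the tool of the moment method in control theory [FR71], and Blaschke products are classical in Müntz approximation [BE95].
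- Lemma 4.2 is a Gaussian Hellinger bound of the type used in [AR21, PR25].
- For Fourier observations, the estimator in Section 5 is a weighted minimum contrast estimator as in [KL86, Kří20].

### Main Results and Outline

Set

$$\ell_M:=\sum_{1\le k\le\ln M}k^{-\beta},\qquad \rho_M:=M^{-\frac{1+\beta}{2}}\,\ell_M^{\frac{1+\beta}{2\beta}}.\tag{1.2}$$

Section 2 states the assumptions. The noise covariance is comparable to $(-A)^{-2\gamma}$, where $\gamma\ge0$ and $1+2\gamma>1/\beta$.

- **Uniform grid, unknown noise.** For the linear equation on the torus, the minimax rate is $\rho_M$ (Theorem 4.1). Thus ignorance of the noise is free of cost exactly when $A^{-1}$ has finite trace. For the heat equation:

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| order of $\rho_M$ | $M^{-3/2}$ | $M^{-1}\ln\ln M$ | $M^{-\frac12-\frac1d}(\ln M)^{\frac{d^2-4}{4d}}$ |

- **General geometry, unknown noise.** On a smooth bounded domain, for any points with fill distance of order $M^{-1/d}$, an explicit estimator attains (1.2) with $\ln M$ in place of $\ell_M$ (Theorem 3.2). The noise may be non-diagonal and multiplicative. This answers the question from [Pas21] for each fixed $\gamma$.

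- **Arbitrary sensors, known diagonal noise.** In the linear equation, the first $M$ Fourier modes minimize the Fisher information among all systems of $M$ linearly independent sensors (Theorem 5.2). Every such system attains the spectral rate, with at most the spectral asymptotic variance (Theorem 5.3).

The upper bounds hold for an unknown nonlinearity under condition $(R_1)$ below. Theorems 3.2 and 5.3 also give slower rates for rougher nonlinearities. We prove the lower bound only for the uniform grid.

### A First Example

The following informal discussion explains (1.2). Suppose that we observe $y=x_0+x_1+x_2+\cdots$, where the $x_j$ are Ornstein–Uhlenbeck processes with rates $\theta a_j$ and unknown intensities. The process $x_0$ is a resolved mode and the others are its aliases. On a grid of mesh $h$, the number $a_j$ is of order $h^{-D}j^\beta$.

If we average $y$ over $[t,t+\tau]$ against a measure with Laplace transform $L$, the conditional mean given the state at time $t$ is $\sum_jL(\theta a_j)x_j(t)$. A zero of $L$ at $\theta a_j$ therefore removes the $j$-th alias, whatever its intensity. If the noise is not to be amplified, this zero takes a time of order $1/a_j$. After $\ln M$ aliases have been removed, the others are damped enough by waiting. So $\tau$ has order $h^D\ell_M$, and only modes with lifetime at least $\tau$ remain useful. Their spectral rate is $\rho_M$.

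## 2 The Setting

Let $\mathcal D\subset\mathbb R^d$ be a smooth bounded domain with Dirichlet boundary conditions and $H=L^2(\mathcal D)$. Alternatively, let $\mathcal D=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with $H$ the space of square integrable functions of mean zero. Let $D>0$. The operator $-A$ has an orthonormal eigenbasis $(\Phi_k)$ with nondecreasing eigenvalues $\lambda_k>0$, and $\lambda_k/k^\beta\to\Lambda>0$. The space $H_s$ has norm

$$\|u\|_s^2=\sum_k\lambda_k^s\langle u,\Phi_k\rangle^2.$$

We write $a\lesssim b$ if $a\le Cb$, and $a\simeq b$ if $a\lesssim b\lesssim a$.

Fix $T>0$, an interval $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$, and constants $\kappa>1$, $\gamma\ge0$ such that

$$\nu:=1+2\gamma>1/\beta.$$

Let $X$ be a mild solution of (1.1) on $[0,T]$ with $\theta\in\Theta$, adapted to a filtration $(\mathcal F_t)$ for which $W$ is a cylindrical Wiener process. As in [CGH11, Pas21], we split

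$$X=\bar X+\widetilde X,\qquad \bar X_t=\int_0^te^{(t-u)\theta A}B_u\,\mathrm dW_u.$$

The *linear equation* is the case $\widetilde X=0$. We use two conditions, of which the first is always in force.

**$(N)$** The process $B$ is predictable, and for all $t$ and $u\in H$,
$$\kappa^{-1}\|u\|_{-2\gamma}^2\le\|B_t^*u\|^2\le\kappa\|u\|_{-2\gamma}^2.$$

**$(R_r)$** Almost surely $\widetilde X\in L^2(0,T;H_{\nu+r})$. Here $-1/\beta<r\le1$.

**Remark 2.1.** By maximal regularity, $(R_r)$ holds if $X_0\in H_{\nu+r-1}$ and $F(X)\in L^2(0,T;H_{\nu+r-2})$. Under the hypotheses of [Pas21, Theorem 2.11] with excess regularity $\eta$, it holds for every admissible $r<\eta-1/\beta$, by [Pas21, Proposition 2.4]. In particular, the condition $\eta>1+1/\beta$ used there for asymptotic normality implies $(R_1)$.

A *sensor* is a bounded linear form on $H_\nu$, identified with an element $e\in H_{-\nu}$. Its value on $\bar X_t$ is $\int_0^t\langle B_u^*e^{(t-u)\theta A}e,\mathrm dW_u\rangle$. By $(N)$,

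$$\mathbb E\,e(\bar X_t)^2\le\frac{\kappa}{2\theta}\|e\|_{-\nu}^2.\tag{2.1}$$

Bounded finite-rank operators on $H_\nu$ are applied to $\bar X_t$ in the same way. Since $H_s\subset W^{sD/2,2}(\mathcal D)$, point evaluations are bounded on $H_s$ for $s>1/\beta$, so they are sensors.

The resolution of a finite system of sensors is described by the next condition, in which $s>0$ and $C_0$ are fixed.

**$(S_h)$** The sensors are bounded on $H_s$. There is a linear map $T_h:H_s\to H$, depending on its argument only through the sensor values, such that
$$\|u-T_hu\|\le C_0h^{sD/2}\|u\|_s.$$

**Lemma 2.2.** *Let $s>1/\beta$. There are $h_0,C_0>0$ such that $(S_h)$ holds for the evaluations at any finite set of points with fill distance $h=\sup_{x\in\mathcal D}\min_i|x-x_i|\le h_0$.*

*Proof.* We use the following result of [NWW05], in the form given in [ALT07]. On a bounded Lipschitz domain and for $p>d/2$, a function $w\in W^{p,2}$ that vanishes on a set with sufficiently small fill distance $h$ satisfies $\|w\|_{L^2}\lesssim h^p\|w\|_{W^{p,2}}$. On the torus we apply this to a period cube.

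Let $I-T_h$ be the orthogonal projection in $H_s$ onto the functions that vanish at all $x_i$. Then $T_hu$ depends only on the values $u(x_i)$. Take $w=u-T_hu$ and $p=sD/2$. □

## 3 The Case of Unknown Noise

All bounds in this section are uniform over $\theta\in\Theta$, over $B$ satisfying $(N)$, and over any family of processes $\widetilde X$ whose norms in $(R_r)$ are uniformly bounded in probability.

### 3.1 A Filtered Estimator

For small $\tau>0$ put

$$J=\{k:1\le\tau\lambda_k\le2\},\qquad n=|J|\simeq\tau^{-1/\beta},\qquad\rho=\tau^{(r+1/\beta)/2}.$$

Let $P$ be the projection onto $H^J=\operatorname{span}\{\Phi_k:k\in J\}$. Suppose that we observe

$$Y_t=(P+G)X_t.$$

The aliasing operator $G$ is deterministic, takes values in $H^J$, vanishes on $H^J$, and satisfies

$$\|Gu\|\le C_1h^{pD/2}\|u\|_p,\qquad p\in\{\nu,\nu+r\}.\tag{3.1}$$

Let $\mathcal M=\{m:G\Phi_m\ne0\}$.

A *filter* is a family of $\mathcal F_{T/4}$-measurable signed measures $\phi_m$ on $[0,\tau]$, indexed by $m\in J\cup\mathcal M$. Their total variations are assumed bounded for each fixed $\tau$. Write $L_m(z)=\int e^{-zv}\phi_m(\mathrm dv)$, and put $L_m=0$ for all other $m$. We require:

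**$(L_0)$** $\phi_m=\phi_k$ whenever $\langle G\Phi_m,\Phi_k\rangle\ne0$.

**$(L_1)$** $|L_m(i\omega)|\le1$ for all $m$ and $\omega\in\mathbb R$.

**$(L_2)$** $e^{-2\theta_+}\le L_k(\theta\lambda_k)\le1$ for $k\in J$.

**$(L_3)$** $|L_m(\theta\lambda_m)|\le C_1\rho$ for $m\in\mathcal M$.

Define

$$Z_t=\sum_{k\in J}\Phi_k\int\langle Y_{t+v},\Phi_k\rangle\,\phi_k(\mathrm dv),\qquad U_t=Z_t-Z_{t+\tau},\qquad V_t=-A\int_0^\tau Z_{t+u}\,\mathrm du.$$

Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ be the scalar product and norm of $L^2(T/2,3T/4;H)$. The estimator is

$$\hat\theta^{\mathrm{filt}}=\frac{\langle Y,U\rangle_*}{\langle Y,V\rangle_*}.\tag{3.2}$$

**Proposition 3.1.** *Assume $(R_r)$, (3.1) and $(L_0)$–$(L_3)$. For every $\varepsilon>0$ there are $K_\varepsilon,C_\varepsilon$ such that*

$$\mathbb P\big(|\hat\theta^{\mathrm{filt}}-\theta|>C_\varepsilon\rho\big)\le\varepsilon\qquad\text{whenever }K_\varepsilon h^D\le\tau\le1/K_\varepsilon.$$

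*Proof.* We may assume $h^D\le\tau\le\min(1,T/8)$. Bars and tildes denote the contributions of $\bar X$ and $\widetilde X$. Put $\mathcal E=n\tau^\nu$, and let $t\in[T/2,3T/4]$.

*Step 1: A moment bound.* Let $S:H_\nu\to H^J$ be $\mathcal F_{T/4}$-measurable, with norm at most a constant $b$. Then

$$\mathbb E\|S\bar X_t\|^2\lesssim nb^2.\tag{3.3}$$

Indeed, the noise after time $T/4$ contributes at most $\kappa b^2/(2\theta)$ per coordinate, as in (2.1). The remaining part of $\bar X_t$ satisfies

$$\mathbb E\|e^{(t-T/4)\theta A}\bar X_{T/4}\|_\nu^2\lesssim\sum_ke^{-\theta\lambda_kT/2}\lesssim1.$$

As operators on $H_\nu$, both $P$ and $P+G$ have norm $\lesssim\tau^{\nu/2}$. Hence

$$\mathbb E\|P\bar X_t\|^2+\mathbb E\|\bar Y_t\|^2\lesssim\mathcal E,\qquad\mathbb E\|G\bar X_t\|^2\lesssim(h^D/\tau)^\nu\mathcal E.\tag{3.4}$$

*Step 2: The linear part.* Define $\Gamma\Phi_m=L_m(\theta\lambda_m)\Phi_m$. By $(L_0)$, we obtain $Z$ by first filtering each mode of $X$ and then applying $P+G$. So for $0\le u\le\tau$,

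$$\bar Z_{t+u}=(P+G)\Gamma e^{u\theta A}\bar X_t+\zeta_{t,u},$$

where $\zeta_{t,u}$ comes from the noise after time $t$. More precisely, let $c\in H^J$ and let $e=(P+G)^*c$ have coefficients $e_m$. Then $\langle c,\zeta_{t,u}\rangle=\int_t^{t+2\tau}\langle B_w^*\psi_w,\mathrm dW_w\rangle$, where

$$\langle\psi_w,\Phi_m\rangle=e_m\int\mathbf 1_{\{w\le t+u+v\}}e^{-\theta\lambda_m(t+u+v-w)}\phi_m(\mathrm dv).$$

By $(L_1)$, convolution with $\phi_m$ is a contraction on $L^2(\mathbb R)$. Together with $(N)$ this gives

$$\mathbb E\big[\langle c,\zeta_{t,u}\rangle^2\mid\mathcal F_t\big]\le\frac\kappa{2\theta}\|e\|_{-\nu}^2\lesssim\tau^\nu\|c\|^2.\tag{3.5}$$

Put $\Gamma'=P\Gamma(I-e^{\tau\theta A})$. By $(L_2)$, its eigenvalues on $H^J$ lie in $[c_1,1]$ for a constant $c_1>0$. The operator $\tau A$ has norm at most $2$ on $H^J$. Therefore each of $\bar U_t$ and $\theta\bar V_t$ has the form

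$$\Gamma'\bar X_t+b_t+\zeta_t$$

with the following properties. The term $b_t$ collects the contributions of $G\Gamma$, and $\mathbb E\|b_t\|^2\lesssim\rho^2\mathcal E$ by $(L_3)$ and (3.3). The term $\zeta_t$ is $\mathcal F_{t+2\tau}$-measurable, is centered given $\mathcal F_t$, and obeys the final bound in (3.5).

It follows that $\mathbb E|\langle\bar Y,b\rangle_*|\lesssim\rho\mathcal E$. The variables $\langle\bar Y_t,\zeta_t\rangle$ are uncorrelated at time distance at least $2\tau$. Since $r\le1$,

$$\mathbb E\langle\bar Y,\zeta\rangle_*^2\lesssim\tau\cdot\tau^\nu\mathcal E=\frac\tau n\mathcal E^2\lesssim\rho^2\mathcal E^2.$$

We also have $\mathbb E\|\bar U\|_*^2+\mathbb E\|\bar V\|_*^2\lesssim\mathcal E$.

*Step 3: The nonlinear part.* By (3.1) and $(L_1)$,

$$\|\widetilde Y\|_*+\|\widetilde U\|_*+\|\widetilde V\|_*\lesssim\tau^{(\nu+r)/2}\|\widetilde X\|_{L^2(0,T;H_{\nu+r})}=O_{\mathbb P}(\rho\,\mathcal E^{1/2}).$$

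Together with Step 2, this shows that $\langle Y,U\rangle_*$ and $\theta\langle Y,V\rangle_*$ are both of the form

$$\langle\bar Y,\Gamma'\bar X\rangle_*+O_{\mathbb P}(\rho\mathcal E).\tag{3.6}$$

*Step 4: The leading term.* Itô's formula gives

$$\mathrm d\|P\bar X_t\|^2=-2\theta\|P\bar X_t\|_1^2\,\mathrm dt+\sum_{k\in J}\|B_t^*\Phi_k\|^2\,\mathrm dt+2\langle B_t^*P\bar X_t,\mathrm dW_t\rangle.$$

Integrate over $[T/2,3T/4]$. The left side is $O_{\mathbb P}(\mathcal E)$. The sum over $k$ is $\gtrsim n\tau^{2\gamma}=\mathcal E/\tau$. The martingale has second moment $\lesssim\tau^{2\gamma}\mathcal E\lesssim(\rho\mathcal E/\tau)^2$. Since $\lambda_k\le2/\tau$ on $J$,

$$\|P\bar X\|_*^2\ge c\,\mathcal E-O_{\mathbb P}\big((\tau+\rho)\mathcal E\big).$$

Moreover,

$$\langle\bar Y,\Gamma'\bar X\rangle_*\ge c_1\|P\bar X\|_*^2-\|G\bar X\|_*\|P\bar X\|_*.$$

By (3.4), the right side is at least $c'\mathcal E$ with probability at least $1-\varepsilon/2$, provided that $K_\varepsilon$ is large. The claim follows from (3.6). □

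### 3.2 General Geometry

Assume $(S_h)$, and define $\epsilon_0$ by $C_0\epsilon_0^{s/2}=1/2$. Let $\Pi$ be the projection onto the modes with $\lambda_k\le\epsilon_0h^{-D}$. On the range of $\Pi$ we have $\|\Pi T_h\Pi-I\|\le1/2$, so we can form

$$Y_t=P(\Pi T_h\Pi)^{-1}\Pi T_hX_t$$

from the data. Fix $K\ge(D+d)/(2\theta_-\epsilon_0)$ and set $\tau=Kh^D\ln(1/h)$. The filter is a pure delay, $\phi_m=\delta_\tau$. Then (3.2) becomes

$$\hat\theta_h^{\mathrm{lag}}=\frac{\int_{T/2}^{3T/4}\langle Y_t,Y_{t+\tau}-Y_{t+2\tau}\rangle\,\mathrm dt}{\int_{T/2}^{3T/4}\int_\tau^{2\tau}\langle Y_t,-AY_{t+u}\rangle\,\mathrm du\,\mathrm dt}.$$

**Theorem 3.2.** *Assume $(N)$, $(R_r)$ and $(S_h)$ with $s\le\min(\nu,\nu+r)$. Then, as $h\to0$,*

$$\hat\theta_h^{\mathrm{lag}}-\theta=O_{\mathbb P}\Big(\big(h^D\ln(1/h)\big)^{(r+1/\beta)/2}\Big).$$

*In particular, if $\nu+r>1/\beta$, any $M$ points with fill distance $\lesssim M^{-1/d}$ give the rate*

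$$M^{-(1+\beta r)/2}(\ln M)^{(r+1/\beta)/2}.$$

*Proof.* For small $h$ we have $P\Pi=P$. Thus $Y=(P+G)X$, where

$$G=P(\Pi T_h\Pi)^{-1}\Pi(T_h-I)(I-\Pi).$$

For $p\ge s$,

$$\|Gu\|\le2C_0h^{sD/2}\|(I-\Pi)u\|_s\lesssim h^{pD/2}\|u\|_p,$$

which is (3.1). Conditions $(L_0)$–$(L_2)$ hold because $L_m(z)=e^{-\tau z}$. For $m\in\mathcal M$ we have $\lambda_m>\epsilon_0h^{-D}$, so

$$L_m(\theta\lambda_m)\le h^{\theta_-\epsilon_0K}\le h^{(D+d)/2}\le\rho.$$

Now apply Proposition 3.1. The statement on point sets follows from Lemma 2.2. □

### 3.3 The Uniform Grid

Let $\mathcal D=\mathbb T^d$ and $1/h\in\mathbb N$. We observe $X$ at the $M=h^{-d}$ points of the grid $2\pi h\mathbb Z^d$. Modes are now indexed by $k\in\mathbb Z^d\setminus\{0\}$, with eigenvalue $|k|^D$. By the discrete Fourier transform, the data are equivalent to the sums of Fourier coefficients

$$\sum_{m\in\mathbb Z^d}\widehat X_t(k+m/h).\tag{3.7}$$

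**Theorem 3.3.** *Assume $(N)$ and $(R_1)$. For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and estimators $\hat\theta_M^{\mathrm{grid}}$, based on the uniform grid, such that for all large $M$,*

$$\mathbb P\big(|\hat\theta_M^{\mathrm{grid}}-\theta|>C_\varepsilon\rho_M\big)\le\varepsilon.$$

*Proof.* Take $r=1$ and $\tau=Kh^D\ell_M$ with a large constant $K$. Then $\rho$ is a constant multiple of $\rho_M$. For $k\in J$ we have $|k|<1/(2h)$, and therefore $|k+m/h|\ge|m|/(2h)$.

Let $Y_t$ have the Fourier coefficients (3.7) for $k\in J$. Then $Y=(P+G)X$, where $G$ collects the terms with $m\ne0$. Since $\nu D>d$, the Cauchy–Schwarz inequality gives (3.1).

The filter is built from

$$\Upsilon(w)=(1-w)\frac{1-e^{-4w}}{4w}.$$

This is the Laplace transform of the measure $\frac14(\mathbf 1_{[0,4]}\mathrm dv-\delta_0+\delta_4)$. It has three properties:

(a) For $\omega\in\mathbb R$, $|\Upsilon(i\omega)|^2=\cos^2\omega\,(\omega^{-2}\sin^2\omega+\sin^2\omega)\le1-\sin^4\omega\le1$.

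(b) For $w\ge0$, $|\Upsilon(w)|\le\min(1,|1-w|)$.

(c) For $0\le w\le1/2$, $\Upsilon(w)\ge(1-w)e^{-2w}\ge e^{-4w}$.

Let $\vartheta$ be the estimator of Theorem 3.2, computed from the time interval $[0,T/4]$ and projected onto $\Theta$. Its error exceeds $\rho$ by at most a logarithmic factor, so $|\vartheta-\theta|^2\le\rho$ with probability tending to one. For the analysis we replace $\vartheta$ by $\theta$ on the complementary event. This preserves $\mathcal F_{T/4}$-measurability.

Put $R=(\ln M)^{1/d}$ and $\mu_{km}=\vartheta|k+m/h|^D$. To $k\in J$ and all its aliases we assign the filter with transform

$$L_k(z)=e^{-\tau z/2}\prod_{0<|m|\le R}\Upsilon(z/\mu_{km})^2.$$

For large $K$ it is supported in $[0,\tau]$, because

$$8\sum_{0<|m|\le R}\mu_{km}^{-1}\le Ch^D\ell_M\le\tau/2.\tag{3.8}$$

Since $L_k=L_{-k}$, condition $(L_0)$ holds in the real Fourier basis. Property (a) gives $(L_1)$. For large $K$ we have $\theta\lambda_k/\mu_{km}\le1/2$. So (b), (c) and (3.8) give $e^{-\theta\lambda_k\tau}\le L_k(\theta\lambda_k)\le1$, which implies $(L_2)$.

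For $(L_3)$, evaluate $L_k$ at $\theta|k+m/h|^D$. By (b), every factor has modulus at most one. If $0<|m|\le R$, one of them is

$$\Upsilon(\theta/\vartheta)^2\le(1-\theta/\vartheta)^2\le\rho/\theta_-^2.$$

If $|m|>R$, the exponential factor is at most $\exp(-cKR^D\ell_M)$. Since $R^D\ell_M\ge\lfloor\ln M\rfloor$, this is at most $\rho$ for large $K$.

Thus $C_1$ can be chosen independently of $K$. Take $K\ge K_{\varepsilon/2}$ and apply Proposition 3.1. □

**Remark 3.4.**

(i) With $r$ as in Remark 2.1, Theorem 3.2 gives the rate $M^{-a}$ for every $a<\min(\beta\eta,1+\beta)/2$, provided that $\nu+\eta>2/\beta$. These are the exponents of [Pas21, Theorem 2.11] for $M$ exactly observed Fourier modes and unknown $F$.

(ii) For exactly observed Fourier modes, unknown noise does not affect the rate. Proposition 3.1 applies with $G=0$, $h=0$, $\phi_k=\delta_0$ and $\tau=3/\lambda_M$, and it gives the spectral rate under $(R_1)$. The loss established next is therefore caused by aliasing.

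## 4 Optimality on the Uniform Grid

Consider the linear equation on $\mathbb T^d$, observed on the uniform grid during $[0,T]$. Put

$$\mathcal R_M(x)=\inf_{\hat\theta}\ \sup_{\theta,B}\ \mathbb P_{\theta,B}\big(|\hat\theta-\theta|\ge x\rho_M\big).$$

The infimum is over all estimators. The supremum is over $\theta\in\Theta$ and all $B$ satisfying $(N)$.

**Theorem 4.1.** *For all $d\ge1$, $D>0$ and $\gamma\ge0$ with $1+2\gamma>d/D$, the minimax rate is $\rho_M$:*

$$\lim_{x\to\infty}\limsup_{M\to\infty}\mathcal R_M(x)=0,\qquad\lim_{x\to0}\liminf_{M\to\infty}\mathcal R_M(x)\ge\frac12.$$

*For any fixed $0<a<(1+\beta)/2$, the lower bound remains true if $B$ is restricted to deterministic, time-independent operators of the form $B\Phi_k=b_k\Phi_k$ with $\sup_k|b_k\lambda_k^\gamma-1|\le M^{-a}$.*

The upper bound is Theorem 3.3. For the lower bound, we hide a change of $\theta$ by a change of the noise intensities. We need two lemmas.

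### 4.1 A Hellinger Bound

For an even integrable function $f\ge0$, let $\mathbb Q_f$ be the centered Gaussian law on $[0,S]$ with covariance

$$\frac1\pi\int_{\mathbb R}\sin(\omega t)\sin(\omega u)f(\omega)\,\mathrm d\omega.$$

For $f=q/(\omega^2+\mu^2)$, this is the law of $\sqrt q\int_0^te^{-\mu(t-u)}\mathrm dw_u$, where $w$ is a Brownian motion.

**Lemma 4.2.** *Suppose that $f^0\ge f^*:=q/(\omega^2+\mu^2)$ with $q,\mu>0$, and put $\Psi=(f^1-f^0)/f^*$. Then any finite-dimensional marginals of $\mathbb Q_{f^0}$ and $\mathbb Q_{f^1}$ at the same times have squared Hellinger distance at most $CS\|\Psi\|_{L^2(\mathbb R)}^2$, where $C$ is universal.*

*Proof.* Fix finitely many times in $(0,S]$. For a signed measure $g$ on these times, put $\hat g(\omega)=\int\sin(\omega t)g(\mathrm dt)$. Choose a basis $(g_i)$ whose linear statistics are orthonormal under $\mathbb Q_{f^0}$ and orthogonal under $\mathbb Q_{f^1}$, with variances $1+\epsilon_i$. The squared Hellinger distance is at most $C\sum_i\epsilon_i^2$.

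Since $\pi^{-1}\int\hat g_i^2f^*\le1$, the Cauchy–Schwarz inequality gives

$$\epsilon_i^2=\Big(\frac1\pi\int\hat g_i^2f^*\Psi\Big)^2\le\frac1\pi\int\hat g_i^2f^*\Psi^2.$$

It remains to show that $\sum_i\hat g_i^2\le S/f^*$. Let $g=\sum_ic_ig_i$ with $\sum_ic_i^2=1$, and put $k(u)=\int_{[u,S]}e^{-\mu(t-u)}g(\mathrm dt)$. The variance of the corresponding statistic under $\mathbb Q_{f^*}$ is $q\|k\|_{L^2(0,S)}^2$, and it is at most one. Hence

$$\hat g(\omega)^2=\Big(\int_0^Sk(u)(\omega\cos\omega u+\mu\sin\omega u)\,\mathrm du\Big)^2\le\frac{S(\omega^2+\mu^2)}q.$$

Maximizing over $(c_i)$ finishes the proof. □

### 4.2 Rational Approximation

Let $a_0,\dots,a_N$ be distinct positive numbers. Define

$$b(z)=\prod_{j=1}^N\frac{a_j-z}{a_j+z}.$$

In this subsection and the next, $b_j$ denotes this product without its $j$-th factor, and $b_0=b$. For $\mu>0$ put

$$c_0(\mu)=\frac{b(\mu)}{2\mu}\Big((\mu-a_0)b(a_0)+\frac{\mu+a_0}{b(a_0)}\Big),$$

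$$c_j(\mu)=\frac{a_0^2-\mu^2}{a_0^2-a_j^2}\cdot\frac{2a_j^2}{\mu(\mu+a_j)}\cdot\frac{b_j(\mu)}{b_j(a_j)},\qquad1\le j\le N.$$

Note that $c_j(a_m)=\mathbf 1_{\{j=m\}}$.

**Lemma 4.3.** *For every $\mu>0$,*

$$\Big\|(\omega^2+a_0^2)\Big(\frac1{\omega^2+\mu^2}-\sum_{j=0}^N\frac{c_j(\mu)}{\omega^2+a_j^2}\Big)\Big\|_{L^2(\mathrm d\omega)}\le\sqrt\pi\,\frac{|\mu^2-a_0^2|}{\mu^{3/2}}\,|b(\mu)|.$$

*Proof.* We claim that

$$\frac1{\mu^2-z^2}-\sum_{j=0}^N\frac{c_j(\mu)}{a_j^2-z^2}=\frac{a_0^2-\mu^2}{a_0^2-z^2}\cdot\frac{b(\mu)}{2\mu}\Big(\frac{b(z)}{\mu+z}+\frac{b(-z)}{\mu-z}\Big).$$

By continuity, we may assume that $\mu$ differs from all $a_j$. Both sides are even rational functions that vanish at infinity. Their poles are simple and lie among $\pm\mu,\pm a_j$. The residues at $-\mu$ and $-a_j$ agree, since $b(z)b(-z)=b_j(z)b_j(-z)=1$. This proves the identity.

Now put $z=i\omega$, and use $|b(i\omega)|=1$ and $\int(\mu^2+\omega^2)^{-1}\mathrm d\omega=\pi/\mu$. □

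### 4.3 Proof of the Lower Bound

Fix $\varepsilon\in(0,1]$ and set

$$\delta=\varepsilon\rho_M,\qquad\alpha=1+\delta,\qquad\theta_0=\theta_-,\qquad\theta_1=\alpha\theta_0,\qquad R=(c_*\ln M)^{1/d}.$$

The small constant $c_*$ is chosen in Step 4. We construct diagonal operators $B^0,B^1$ such that the observations under $(\theta_0,B^0)$ and $(\theta_1,B^1)$ have total variation distance $\lesssim\varepsilon$. Throughout, $M$ is large and $\ell=\ell_M$.

*Step 1: Alias classes.* Index the sums (3.7) by $\xi=hk\in h\mathbb Z^d\cap(-\frac12,\frac12]^d$. The classes $\xi$ and $-\xi$ modulo $\mathbb Z^d$ give complex conjugate processes, and different such pairs are independent. Within one class, the real and imaginary parts are independent and identically distributed, unless $\xi\equiv-\xi$, in which case the process is real. We carry out the construction for one class of each pair and use the same intensities for the other.

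List the nonzero points of $\xi+\mathbb Z^d$ as $\zeta_0,\zeta_1,\dots$ by increasing modulus, and put $a_j=|\zeta_j|^D$. Then $a_0\lesssim1$, and $a_0=|\xi|^D$ if $\xi\ne0$. For $j\ge1$ we have $a_j\simeq j^\beta$, uniformly in $\xi$.

Rescale time by $\theta_0h^{-D}$ and multiply the data by a constant. Under hypothesis $i\in\{0,1\}$, each real component then has law $\mathbb Q_{f^i}$ on $[0,S]$, where $S=\theta_0TM^\beta$ and

$$f^0(\omega)=\sum_j\frac{q_j^0}{\omega^2+a_j^2},\qquad f^1(\omega)=\sum_j\frac{q_j^1}{\omega^2+\alpha^2a_j^2}.$$

Here $q_j^ia_j^{2\gamma}$ is the squared eigenvalue of $(-A)^\gamma B^i$ at the frequency $\zeta_j/h$. We take

$$q_j^1=\alpha^{1/\beta-2\gamma}a_j^{-2\gamma}.$$

Fix $K\ge4d+D+1+d(1+1/\beta)$. Let $N$ be the last index with $|\zeta_N|\le R$. Call $\xi$ *good* if $|\xi|\ge R^{-K}$ and the numbers $|\zeta_0|,\dots,|\zeta_N|$ are at mutual distance at least $R^{-K}$. Otherwise call it *bad*.

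If the separation fails, there are distinct $m,m'\in\mathbb Z^d$ of modulus at most $2R$ with

$$\big|2\xi\cdot(m-m')+|m|^2-|m'|^2\big|\le2R^{1-K}.$$

Given the other coordinates, this confines one coordinate of $\xi$ to an interval of length at most $2R^{1-K}$. Since $h\le R^{-K}$, the number of bad classes is

$$\lesssim MR^{2d+1-K}.\tag{4.1}$$

All classes with $\xi\equiv-\xi$ are bad.

*Step 2: Distant aliases.* Choose a smooth radial function $\chi_1$ with values in $[0,1]$, equal to one near zero and supported in $\{|\zeta|^D\le1/4\}$. Put $\chi=\chi_1(\cdot/R)$ and

$$\psi(\zeta)=(1-\chi(\zeta))|\zeta|^{-2\gamma D},\qquad g_\omega(\zeta)=\frac{\psi(\zeta)}{\omega^2+|\zeta|^{2D}},\qquad\mathcal T_\alpha(\omega)=\alpha^{1/\beta}\sum_jg_\omega(\alpha^{1/D}\zeta_j).$$

With $w_m=q_m^1\chi(\alpha^{1/D}\zeta_m)$, we have

$$f^1=\sum_m\frac{w_m}{\omega^2+\alpha^2a_m^2}+\mathcal T_\alpha,$$

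and $w_m=0$ unless $a_m\le R^D/4$. We claim that

$$(\omega^2+a_0^2)(\mathcal T_\alpha-\mathcal T_1)=t_\xi+u_\xi(\omega),\qquad|t_\xi|+\|u_\xi\|_{L^2}\lesssim\delta R^{-K},\tag{4.2}$$

for a real constant $t_\xi$.

Let $p$ be a large integer, and use the Fourier kernel $e^{-2\pi ix\cdot\zeta}$. For smooth radial $\varphi$ with integrable $\Delta^p\varphi$, define the real number

$$\mathcal S_\alpha[\varphi]=\sum_{l\in\mathbb Z^d\setminus\{0\}}e^{2\pi il\cdot\xi}\,|2\pi\alpha^{-1/D}l|^{-2p}\,\widehat{(-\Delta)^p\varphi}(\alpha^{-1/D}l).$$

Differentiation in $\alpha$ shows that, for $2p>d+1$,

$$|\mathcal S_\alpha[\varphi]-\mathcal S_1[\varphi]|\lesssim\delta\int(1+|\zeta|)\,|\Delta^p\varphi(\zeta)|\,\mathrm d\zeta.\tag{4.3}$$

The function $g_\omega$ and its derivatives decay at least like $|\zeta|^{-d-D}$, because $\nu D>d$. Poisson summation therefore gives

$$\mathcal T_\alpha(\omega)=\int g_\omega(\zeta)\,\mathrm d\zeta+\mathcal S_\alpha[g_\omega].$$

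The integral does not depend on $\alpha$, which is the reason for our choice of $q^1$. Next write

$$(\omega^2+a_0^2)g_\omega=\psi+\psi_\omega,\qquad\psi_\omega=\psi\,\frac{a_0^2-|\zeta|^{2D}}{\omega^2+|\zeta|^{2D}}.$$

Both summands vanish for $|\zeta|\le cR$, and

$$|\Delta^p\psi|\lesssim|\zeta|^{-2p},\qquad|\Delta^p\psi_\omega|\lesssim\frac{|\zeta|^{2D-2p}}{1+\omega^2}.$$

For $2p\ge d+1+2D+K$, applying (4.3) to each summand proves (4.2).

*Step 3: The null hypothesis.* For good $\xi$, apply Section 4.2 to $a_0,\dots,a_N$. Put $c_{mj}=c_j(\alpha a_m)$ for $j\le N$, and $c_{mj}=0$ for $j>N$. For bad $\xi$, put $c_{mj}=\mathbf 1_{\{j=m\}}$. Define

$$q_j^0=\psi(\zeta_j)+\sum_mw_mc_{mj}+t_\xi\mathbf 1_{\{j=0\}}.\tag{4.4}$$

If $\xi\equiv-\xi$, we divide $t_\xi$ equally between the frequencies $\zeta_0$ and $-\zeta_0$. This leaves $f^0$ unchanged and keeps the noise real. By construction,

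$$(\omega^2+a_0^2)(f^1-f^0)=u_\xi+\sum_mw_me_m,\tag{4.5}$$

where

$$e_m(\omega)=(\omega^2+a_0^2)\Big(\frac1{\omega^2+\alpha^2a_m^2}-\sum_j\frac{c_{mj}}{\omega^2+a_j^2}\Big).$$

*Step 4: Admissibility.* Let $\xi$ be good. For distinct $i,j\le N$,

$$\frac{a_i+a_j}{|a_i-a_j|}\le\frac{CR}{\big||\zeta_i|-|\zeta_j|\big|}.$$

Each spherical shell of width one contains $\lesssim R^{d-1}$ of the points $\zeta_0,\dots,\zeta_N$. Grouping the factors by shells gives, for $0\le j\le N$,

$$\ln\frac1{|b_j(a_j)|}\le CR^{d-1}\Big((K+1)\ln R+\sum_{1\le l\le R}\ln\frac{CR}l\Big)\le C_2R^d.$$

The constant $C_2$ does not depend on $c_*$.

For $\mu>0$ we have $|b_j(\mu)|\le1$ and $|\mu b_j'(\mu)|\le N$. On $[a_0,R^D]$, the other factors of $c_j$ and their derivatives are bounded by powers of $R$, since $\xi$ is good. The mean value theorem now gives

$$|c_{mj}-\mathbf 1_{\{j=m\}}|\le\delta e^{2C_2R^d}\qquad\text{whenever }w_m\ne0.$$

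For $j,m\le N$, the products $w_ma_j^{2\gamma}$ are also bounded by a power of $R$.

For every class, good or bad, $\psi(\zeta_j)+w_j=(1+O(\delta))a_j^{-2\gamma}$. Therefore (4.2) and (4.4) imply

$$\sup_{\xi,j}|q_j^ia_j^{2\gamma}-1|\le\delta e^{3C_2R^d}=\delta M^{3C_2c_*},\qquad i=0,1.$$

Choose $c_*$ such that $3C_2c_*<(1+\beta)/2-a$. The right side is then at most $M^{-a}$. So all $q_j^i$ are positive, and $B^0,B^1$ satisfy $(N)$ and the restriction in the theorem.

*Step 5: The Blaschke product is small.* Let $\xi$ be good and $w_m\ne0$. Every factor of $b(\alpha a_m)$ has modulus at most one. If $m\ge1$, the $m$-th factor has modulus at most $\delta$. If $a_j>2a_m$, the $j$-th factor is at most $e^{-a_m/a_j}$.

The number of indices with $a_j\le y$ is asymptotic to a constant times $y^{1/\beta}$, uniformly in $\xi$. Summation over dyadic intervals gives, for $0<x\le R^D/4$,

$$\sum_{1\le j\le N,\ a_j>2x}\frac x{a_j}\gtrsim x\int_{2(x\vee1)}^{R^D}y^{1/\beta-2}\,\mathrm dy\gtrsim\begin{cases}x(x\vee1)^{1/\beta-1},&\beta>1,\\ x\ln\dfrac{R^D}{2(x\vee1)},&\beta=1,\\ xR^{d-D},&\beta<1.\end{cases}$$

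In each case this is $\gtrsim\ell\min(x,x^\iota)$, where $\iota=\min(1,1/\beta)/2$. For $\beta=1$, this follows by treating $x\le R^{D/2}$ and $x>R^{D/2}$ separately. Consequently,

$$|b(\alpha a_0)|\le e^{-c\ell a_0},\qquad|b(\alpha a_m)|\le\delta e^{-c\ell a_m^\iota}\quad(m\ge1).$$

Lemma 4.3 yields

$$\|e_0\|_{L^2}\lesssim\delta a_0^{1/2}e^{-c\ell a_0},\qquad\sum_{m\ge1,\ w_m\neq0}\|e_m\|_{L^2}\lesssim\delta\sum_{m\ge1}a_m^{1/2}e^{-c\ell a_m^\iota}\lesssim\delta e^{-c'\ell}.\tag{4.6}$$

For bad $\xi$ we have the direct bound $|e_m(\omega)|\le3\delta a_m^2/(\omega^2+a_m^2)$. Hence

$$\sum_{w_m\ne0}\|e_m\|_{L^2}\lesssim\delta R^{d+D/2}.\tag{4.7}$$

*Step 6: Conclusion.* Apply Lemma 4.2 with $f^*=q_0^0/(\omega^2+a_0^2)$, and write $\Psi_\xi$ for the resulting function. We have $q_0^0\gtrsim1$ and $w_m\lesssim q_0^0$. Combining (4.1), (4.2) and (4.5)–(4.7),

$$\sum_\xi\|\Psi_\xi\|_{L^2}^2\lesssim\delta^2\Big(\sum_\xi|\xi|^De^{-2c\ell|\xi|^D}+Me^{-2c'\ell}+MR^{4d+D+1-K}\Big)\lesssim\delta^2M\ell^{-1-1/\beta}.$$

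In the last step we compared the sum with an integral, and used $\ell\lesssim R^d$ and the choice of $K$.

Squared Hellinger distances are subadditive for product measures. For the full data at any finite set of times, the squared Hellinger distance is therefore

$$\lesssim M^\beta\,\delta^2M\ell^{-1-1/\beta}=\varepsilon^2.$$

Cylinder sets generate the $\sigma$-algebra of the observations. So the two laws have total variation distance at most $C\varepsilon$, with $C$ independent of $\varepsilon$. For any estimator,

$$\max_{i=0,1}\mathbb P_{\theta_i,B^i}\big(|\hat\theta-\theta_i|\ge\theta_0\varepsilon\rho_M/2\big)\ge\frac{1-C\varepsilon}2.$$

Letting $\varepsilon\to0$ completes the proof of Theorem 4.1. □

## 5 The Case of Known Noise

In this section $B\Phi_k=b_k\Phi_k$, with known constants $b_k>0$ for which $(N)$ holds. We observe any $M$ linearly independent sensors, and make no assumption on their resolution or location.

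Put $x_k=\lambda_k^{1/2}b_k^{-1}\langle X,\Phi_k\rangle$. The linear parts $\bar x_k$ are independent centered Gaussian processes with covariances

$$C_k(t,u)=\frac{e^{-\theta\lambda_k|t-u|}-e^{-\theta\lambda_k(t+u)}}{2\theta}.$$

Define

$$g_t(\lambda)=\frac{1-(1+2\theta\lambda t)e^{-2\theta\lambda t}}{2\theta^2}.$$

For $t>0$ this is strictly increasing in $\lambda$. Direct calculation gives

$$-\partial_\theta C_k(t,t)=g_t(\lambda_k)=2\theta\lambda_k\int_0^TC_k(t,u)^2\,\mathrm du+C_k(t,T)^2.\tag{5.1}$$

The linear combinations of the sensors are the processes $\sum_kv_kx_k$, where $v$ ranges over a known $M$-dimensional subspace $\mathcal V\subset\ell^2(\mathbb N)$.

**Lemma 5.1.** *The space $\mathcal V$ has an orthonormal basis $v_1,\dots,v_M$ with $v_{jk}=0$ for $k<j$. For this basis and all $z\in\ell^2(\mathbb N)$,*

$$\sum_{j=1}^M\lambda_j\langle v_j,z\rangle^2\le\sum_k(\lambda_k\wedge\lambda_M)z_k^2.\tag{5.2}$$

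*Proof.* Choose $v_M,v_{M-1},\dots,v_1$ in this order. Each is subject to $M-1$ linear constraints. Bessel's inequality gives $\sum_{j\ge m}\langle v_j,z\rangle^2\le\sum_{k\ge m}z_k^2$. Multiply by $\lambda_m-\lambda_{m-1}$, with $\lambda_0=0$, and sum over $m\le M$. □

We write $y_j=\sum_kv_{jk}x_k$. These processes are observed.

### 5.1 Fisher Information

For the linear equation, let $I(\theta)\in[0,\infty]$ be the supremum of the Fisher informations of the sensor values over all finite subsets of $(0,T]$. For the first $M$ Fourier modes, Girsanov's formula gives the value

$$I_M^{\mathrm{spec}}(\theta)=\sum_{j=1}^M\Big(\frac{\lambda_jT}{2\theta}-\frac{1-e^{-2\theta\lambda_jT}}{4\theta^2}\Big).$$

**Theorem 5.2.** *Consider the linear equation with known diagonal noise. For every $M$, $T$, $\theta$ and any $M$ linearly independent sensors,*

$$I(\theta)\ge I_M^{\mathrm{spec}}(\theta).$$

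*Equality holds if and only if the sensors have the same span as $M$ orthonormal eigenfunctions with eigenvalues $\lambda_1,\dots,\lambda_M$.*

*Proof.* Fix $\theta$, and consider the statistic

$$Q=\theta\sum_j\lambda_j\int_0^Ty_j(t)^2\,\mathrm dt+\frac12\sum_jy_j(T)^2.$$

By the first identity in (5.1), its mean has derivative $-m$ with respect to the diffusivity at $\theta$, where

$$m=\sum_{j,k}v_{jk}^2\Big(\theta\lambda_j\int_0^Tg_t(\lambda_k)\,\mathrm dt+\frac12g_T(\lambda_k)\Big).$$

Only indices $k\ge j$ contribute, and $g_t$ is increasing. Replacing $\lambda_k$ by $\lambda_j$ and integrating gives $m\ge I_M^{\mathrm{spec}}(\theta)$.

Let $\mathcal C_{tu}=\operatorname{diag}(C_k(t,u))$. By Gaussianity,

$$\operatorname{Cov}\big(y_j(t)^2,y_i(u)^2\big)=2\langle v_i,\mathcal C_{tu}v_j\rangle^2.$$

Apply (5.2) to the integral term of $Q$ and Bessel's inequality to its terminal term. The second identity in (5.1) then gives

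$$\operatorname{Cov}\big(y_j(t)^2,Q\big)\le\sum_kv_{jk}^2\Big(2\theta\lambda_k\int_0^TC_k(t,u)^2\,\mathrm du+C_k(t,T)^2\Big)=\sum_kv_{jk}^2\,g_t(\lambda_k).\tag{5.3}$$

Hence $\operatorname{Var}Q\le m$. The Cramér–Rao inequality, applied to Riemann sums for $Q$, yields in the limit

$$I(\theta)\ge\frac{m^2}{\operatorname{Var}Q}\ge m\ge I_M^{\mathrm{spec}}(\theta).$$

Equality forces $v_{jk}=0$ whenever $\lambda_k\ne\lambda_j$, because $g_t$ is strictly increasing. This is the stated condition. Conversely, under that condition the observations are equivalent to independent Ornstein–Uhlenbeck processes with rates $\theta\lambda_1,\dots,\theta\lambda_M$. □

### 5.2 Diffusivity Estimation

Put $\sigma_M=\sum_{j\le M}\lambda_j$ and $t_M=\lambda_M^{-1/2}$. For $t_M<T$ define

$$Q_M=\sum_{j=1}^M\lambda_j\int_{t_M}^Ty_j(t)^2\,\mathrm dt,\qquad\hat\theta_M^{\mathrm{diag}}=\frac{(T-t_M)\sigma_M}{2Q_M}.$$

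The spectral maximum likelihood estimator has asymptotic variance $\Sigma=2\theta(1+\beta)/(T\Lambda)$, see [Pas21, Remark 2.13].

**Theorem 5.3.** *Let the noise be known and diagonal, and assume $(R_r)$ with $0\le r\le1$. For any sequence of systems of $M$ linearly independent sensors:*

*(i) $\hat\theta_M^{\mathrm{diag}}-\theta=O_{\mathbb P}(M^{-(1+\beta r)/2})$.*

*(ii) If $r=1$, there are numbers $\Sigma_M\ge0$ with $\limsup\Sigma_M\le\Sigma$ such that*

$$M^{(1+\beta)/2}\big(\hat\theta_M^{\mathrm{diag}}-\theta\big)\xrightarrow{d}\mathcal N(0,\Sigma')$$

*along every subsequence on which $\Sigma_M\to\Sigma'$.*

*Proof.* Let $\bar Q_M$ and $\widetilde Q_M$ be the same statistic computed from $\bar X$ and from $\widetilde X$. Note that $\sigma_M/M^{1+\beta}\to\Lambda/(1+\beta)$. Since $v_{jk}=0$ for $k<j$,

$$0\le\frac{(T-t_M)\sigma_M}{2\theta}-\mathbb E\bar Q_M\le\frac1{4\theta^2}\sum_je^{-2\theta\lambda_jt_M}\lesssim M^{1/2}=o(\sigma_M^{1/2}).$$

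The calculation in (5.3), together with $g_t\le1/(2\theta^2)$, gives

$$\operatorname{Var}\bar Q_M\le\frac{T\sigma_M}{2\theta^3}.$$

Write $\bar Q_M=\sum_i\mu_iN_i^2$ with independent standard normal variables $N_i$. The $\mu_i$ are the eigenvalues of the covariance operator of $(\lambda_j^{1/2}\bar y_j)_{j\le M}$ on $L^2(t_M,T;\mathbb R^M)$. The covariance operator of each $\lambda_k^{1/2}\bar x_k$ has norm at most $\theta^{-2}$. By (5.2), the map from $(\lambda_k^{1/2}\bar x_k)_k$ to $(\lambda_j^{1/2}\bar y_j)_j$ is a contraction. Thus $\mu_i\le\theta^{-2}$, and

$$\ln\mathbb E\exp\Big(iz\frac{\bar Q_M-\mathbb E\bar Q_M}{\sigma_M^{1/2}}\Big)=-\frac{z^2\operatorname{Var}\bar Q_M}{2\sigma_M}+O(\sigma_M^{-1/2}).\tag{5.4}$$

Condition $(R_r)$ says that $\sum_k\lambda_k^r\int_0^T\widetilde x_k^2\,\mathrm dt<\infty$ almost surely. By (5.2), $\widetilde Q_M=O_{\mathbb P}(\lambda_M^{1-r})$. Since

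$$\big|Q_M^{1/2}-\bar Q_M^{1/2}\big|\le\widetilde Q_M^{1/2},\qquad\lambda_M^{1-r}/\sigma_M\simeq M^{-1-\beta r},$$

part (i) follows.

Now let $r=1$, so that $\widetilde Q_M=O_{\mathbb P}(1)$. Fix $m$. In the mixed term of $Q_M-\bar Q_M$, the indices $j<m$ contribute $O_{\mathbb P}(1)$. The indices $j\ge m$ involve only modes $k\ge m$. By (5.2), they contribute at most

$$2\bar Q_M^{1/2}\Big(\sum_{k\ge m}\lambda_k\int_0^T\widetilde x_k^2\,\mathrm dt\Big)^{1/2}.$$

The last factor tends to zero as $m\to\infty$. Hence $Q_M-\bar Q_M=o_{\mathbb P}(\sigma_M^{1/2})$. Part (ii) follows from (5.4) and the delta method, with

$$\Sigma_M=\frac{4\theta^4M^{1+\beta}\operatorname{Var}\bar Q_M}{T^2\sigma_M^2}\le\frac{2\theta M^{1+\beta}}{T\sigma_M}\longrightarrow\Sigma.\qquad\square$$

**Remark 5.4.** Evaluations at distinct points of $\mathcal D$ are linearly independent. In the model $B=\sigma(-A)^{-\gamma}$ of [Pas21], with $\sigma,\gamma$ known and under $(R_1)$, no configuration of $M$ points therefore forces a rate slower than the spectral one. The asymptotic confidence intervals of the spectral approach, centered at $\hat\theta_M^{\mathrm{diag}}$, have at least their nominal asymptotic coverage.

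## 6 Further Research

- For scattered points and unknown noise, the optimal logarithmic factor remains open. Theorem 3.2 bounds it from above. Theorem 4.1 shows that, for $d\ge D$, it cannot be removed for all point sets at once.
- Minimax rates under discrete observation times or measurement error are not treated here.
- Limit distributions for the estimators of Section 3 would give confidence intervals that need no model for the spatial covariance of the noise.
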